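# The sharp constant in quantum uniformity testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether a distribution on $d$ labels is uniform or $\varepsilon$-far from uniform, given a preparation unitary and its inverse, is known to take $\Theta(d^{1/3}\varepsilon^{-4/3})$ queries when $\varepsilon\ge d^{-1/2}$. We study the leading constant as $d\to\infty$ with $d^{-1/2}\ll\varepsilon\ll1$. If the error probability $\delta$ tends to zero after this limit is taken, the query complexity is
$$(1+o(1))\Big(\frac{9}{8\pi^2}\Big)^{1/3}\,\frac{d^{1/3}\ln^{2/3}(1/\delta)}{\varepsilon^{4/3}}.$$
For any fixed pair of error probabilities, we express the exact constant through an extremal problem for entire functions, provided the alternatives satisfy $d\max_ip_i=o((d\varepsilon^2)^{1/3})$. Without this restriction, the constant at success probability $0.99$ lies between $1.28$ and $2.17$. The lower bound identifies the limiting acceptance probability of any tester with an entire function of explicitly bounded exponential type. The matching algorithm uses the same queries to collect new samples and to estimate the mass of the labels already collected.

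## 1 Introduction

A call to a coherent sampler can produce a sample, or it can advance an interference experiment. Uniformity testing needs both: samples single out labels that are likely to be overweight, and interference measures how overweight they are. The order of growth of the query complexity is insensitive to how these uses are combined. The leading constant depends on it.

For classical samples, Paninski [17] found the scale $\sqrt d/\varepsilon^2$ in the sparse regime. Gupta and Price [11] obtained the sharp form $(1+o(1))\sqrt{d\ln(1/\delta)}/\varepsilon^2$ in the range where this term dominates, and Kipnis [13] proved a sharp lower bound on the limiting minimax risk. Quantum testers with cube-root dependence on $d$ begin with Bravyi, Harrow, and Hassidim [7]. For purified access, Luo, Wang, and Li [15] gave the bound $O(\sqrt d/\varepsilon)$. Canonne, Kothari, and O'Donnell [8] added $O(d^{1/3}\varepsilon^{-4/3})$ for $\varepsilon\ge d^{-1/2}$. Their tester, like the collision algorithm of Brassard, Høyer, and Tapp [6], finishes sampling before it starts to interfere.

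On the other side, Chen, Wang, and Zhang [9] proved the lower bound $\Omega(d^{1/3}+d^{1/4}/\varepsilon)$. The manuscript [1], which is our starting point, improved it to $c\min\{d^{1/3}\varepsilon^{-4/3},\sqrt d/\varepsilon\}$ for a small absolute constant $c$. These results determine the complexity at constant error only up to a constant factor.

We sharpen both bounds throughout the range $d^{-1/2}\ll\varepsilon\ll1$. Our upper and lower bounds agree to a factor $1+o(1)$ in the high-confidence limit. They also agree at every fixed error level once very heavy labels are excluded. We make no claim about constant $\varepsilon$, about the square-root regime $\varepsilon=O(d^{-1/2})$, or about the constant for string oracles.

Both proofs are governed by one tradeoff. A query that yields $u$ new samples on average can still advance the interference at $\sqrt{1-u^2}$ times the full rate, and the full rate grows as the square root of the number of samples held. The best schedule lets $u$ fall linearly from $1$ to $0$. To attain the tradeoff, we alternate unequal layers of forward and inverse queries on permutation-symmetric states. To show that it cannot be beaten, we scramble the oracle away from its prepared state and bound the growth of the algorithm's state when the distance parameter is made complex.

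From [1] we take the phase-randomized garbage, the normalized moment vectors, and the use of posterior covariance to bound what those vectors miss. The Fourier indices play the role of Zhandry's query records [19]. Our exponential weight is in the spirit of the multiplicative adversary [18]. Haar averaging over preparation unitaries is a standard device; see for example [12]. Small-error bounds from the growth of trigonometric polynomials appear in Liu and Wang [14], who extend an argument of Mande and de Wolf to one-parameter oracle families. Here the single parameter appears only after averaging over a prior. The auxiliary state in our algorithm is a catalyst in the sense of Belovs and Yolcu [3].

### 1.1 The model and the main result

Let $u_d$ be the uniform distribution on $[d]$, and put $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. An oracle for $p$ is any unitary $U$ with
$$U|0\rangle=\sum_{i=1}^d\sqrt{p_i}\,|i\rangle|\psi_i\rangle,\qquad\|\psi_i\|=1.$$
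One query is one use of $U$ or $U^\dagger$, possibly controlled. Other operations are free and do not depend on $U$. The algorithm knows the register sizes, and its query bound must hold for all of them.

Let $Q(d,\varepsilon;\alpha,\beta)$ be the least worst-case number of queries with which one can accept every oracle for $u_d$ with probability at least $1-\alpha$, while accepting every oracle with $d_{\rm TV}(p,u_d)>\varepsilon$ with probability at most $\beta$. Define $Q_B\le Q$ by imposing the second condition only when $\max_ip_i\le B/d$.

Let $\mathcal E_\sigma$ be the set of entire functions $G$ of exponential type at most $\sigma$ with $0\le G\le1$ on $\mathbb R$. Such functions satisfy $|G(z)|\le e^{\sigma|\operatorname{Im}z|}$ [4, Chapter 6]. Set
$$\sigma(\alpha,\beta)=\inf\{\sigma:\ \text{some }G\in\mathcal E_\sigma\text{ has }G(0)\ge1-\alpha\text{ and }G\le\beta\text{ on }[1,\infty)\},$$
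$$N=d^{1/3}\varepsilon^{-4/3},\qquad c(\sigma)=(9\sigma^2/32)^{1/3}.$$

**Theorem 1.** *Let $d\to\infty$, and let $\varepsilon=\varepsilon(d)$ satisfy $\varepsilon\to0$ and $d\varepsilon^2\to\infty$.*

*(a) With no restriction on the alternatives,*
$$\lim_{\delta\to0}\ \limsup_{d\to\infty}\left|\frac{Q(d,\varepsilon;\delta,\delta)}{N\ln^{2/3}(1/\delta)}-\Big(\frac9{8\pi^2}\Big)^{1/3}\right|=0.$$

*(b) Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. If $2\le B=o((d\varepsilon^2)^{1/3})$, then*
$$Q_B(d,\varepsilon;\alpha,\beta)=(1+o(1))\,c(\sigma(\alpha,\beta))\,N.$$

*(c) For the same $\alpha,\beta$ and no restriction on the alternatives,*
$$c(\sigma(\alpha,\beta))-o(1)\le Q(d,\varepsilon;\alpha,\beta)/N\le c(2\operatorname{arcosh}\beta^{-1/2})+o(1).$$
*In particular, $1.28N\le Q(d,\varepsilon;0.01,0.01)\le2.17N$ for large $d$.*

Below, $T$ is always an integer of order $N$, and
$$\kappa=\frac{2\varepsilon^2}{\sqrt d},\qquad\sigma_T=\frac{2\sqrt2}{3}\,\kappa T^{3/2}.$$
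Thus $T=c(\sigma_T)N$. The hypotheses of the theorem give
$$\kappa\sqrt T=\Theta(1/T),\qquad T\varepsilon^2=\Theta((d\varepsilon^2)^{1/3})\to\infty,\qquad T\varepsilon/\sqrt d\to0,\qquad T/d\to0.\tag{1}$$
Inner products are linear in the second argument.

## 2 A scrambled oracle and its one-parameter model

Put $M=T^3$, $\mathcal H=\mathbb C^d\otimes\mathbb C^M$, and $\mathcal H'=\mathbb C^{(d+1)M}\otimes\mathbb C^M$. Fix $x\ge0$ and let $\eta=2\varepsilon\sqrt x$. Draw independently uniform signs $s_1,\dots,s_d$, uniform phases $\theta_{ij}$ for $0\le i\le d$ and $j\in[M]$, and a Haar-random isometry $W_0:\mathcal H\to\mathbb C^{(d+1)M}$. With $\bar s=d^{-1}\sum_is_i$, define
$$\tilde p_i=\frac{1+\eta s_i}d,\qquad p_i=\frac{\tilde p_i}{1+\eta\bar s},\qquad v=\sum_{i=1}^d\sum_{j=1}^M\sqrt{\frac{p_i}M}\,e^{\mathrm i\theta_{ij}}|i,j\rangle,$$
and let $W:\mathcal H\to\mathcal H'$ be the isometry
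$$Ww=W_0w\otimes M^{-1/2}\sum_je^{\mathrm i\theta_{0j}}|j\rangle.$$
For $x=0$ we have $p=u_d$. In general,
$$d_{\rm TV}(p,u_d)=\varepsilon\sqrt x\,\frac{1-\bar s^2}{1+\eta\bar s}.\tag{2}$$
For $x>1$ this exceeds $\varepsilon$ with probability $1-o(1)$. Also $\max_ip_i\le2/d$ for large $d$.

The oracle $U$ acts on $\mathbb C|\bot\rangle\oplus\mathcal H\oplus\mathcal H'$. It exchanges $|\bot\rangle$ with $v$, exchanges $w$ with $Ww$ for every $w\in\mathcal H$ orthogonal to $v$, and fixes the orthogonal complement of these vectors. Enlarging the garbage register to hold $\mathcal H'$ and $|0\rangle=|\bot\rangle$ makes $U$ an oracle for $p$. Since $U=U^\dagger$, there is only one kind of query.

Write
$$\mathcal U(V,V^\sharp,Y)=V\langle\bot|+|\bot\rangle V^\sharp+Y(I-VV^\sharp)+(I-VV^\sharp)Y^\dagger+(I-YY^\dagger).\tag{3}$$
The five terms act on the summands $|\bot\rangle,\mathcal H,\mathcal H,\mathcal H',\mathcal H'$, respectively. Then
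$$U=\tilde U+|Wv\rangle\langle Wv|,\qquad\tilde U=\mathcal U(v,v^\dagger,W),$$
and $\tilde U$ is a contraction.

We next define a model in which $x$ enters polynomially. Let $\mathcal F$ have an orthonormal basis $|\mathbf n\rangle$ indexed by arrays $(n_{ij})_{0\le i\le d,\,j\in[M]}$ of nonnegative integers. The degree operator $K$ multiplies $|\mathbf n\rangle$ by the sum of all its entries. For $i\in[d]$, put $k_i=\sum_jn_{ij}$. Given real coefficients $b_i(\mathbf k)$, define $C[b]:\mathcal F\to\mathcal F\otimes\mathcal H$ by
$$C[b]|\mathbf n\rangle=M^{-1/2}\sum_{i=1}^d\sum_jb_i(\mathbf k)\,|\mathbf n+\mathbf e_{ij}\rangle|i,j\rangle.$$
Each output basis vector determines $\mathbf n$. Hence $C[b]^\dagger C[b']$ is diagonal, with entries $\sum_ib_i(\mathbf k)b_i'(\mathbf k)$. Let $\|\mathbf k\|_0$ count the nonzero $k_i$, and set
$$C_0=C[d^{-1/2}],\qquad C'=C\big[\kappa(\mathbf 1_{k_i\ge1}-\|\mathbf k\|_0/d)\big].$$
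Then
$$C_0^\dagger C_0=I,\qquad C_0^\dagger C'=0,\qquad C'^\dagger C'\le\kappa^2K.\tag{4}$$
Let $Y:\mathcal F\otimes\mathcal H\to\mathcal F\otimes\mathcal H'$ be the isometry
$$Y(|\mathbf n\rangle\otimes w)=M^{-1/2}\sum_j|\mathbf n+\mathbf e_{0j}\rangle\otimes W_0w\otimes|j\rangle.$$
Each of $C_0,C',Y$ raises the degree by one. For $z\in\mathbb C$, the model query is
$$O_z=\mathcal U(C_0+zC',\ C_0^\dagger+zC'^\dagger,\ Y).$$

Fix a tester. After deferring measurements, truncating, and padding, it is a unitary circuit with exactly $T$ controlled queries and an accepting projection $\Pi$. Adjoin $\mathcal F$ in the state $|\mathbf 0\rangle$, replace $U$ by $O_z$, and let $\Phi_t(z)$ be the vector after $t$ queries. It has degree at most $t$. The function
$$G_d(z)=\mathbb E_{W_0}\langle\Phi_T(\bar z),\Pi\,\Phi_T(z)\rangle$$
is a polynomial in $z$.

**Lemma 1.** *For each fixed $x\ge0$, the acceptance probability of the tester, averaged over the random oracle, is $G_d(x)+o(1)$.*

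*Proof.* We use the bound $\|\Phi_t(x)\|\le1+o(1)$, which is proved independently in Lemma 2.

*The hidden direction.* Condition on the signs, the phases, and the restriction of $W_0$ to $v^\perp$. These determine $U$, and therefore every state of the tester. The vector $W_0v$ is still uniform on the unit sphere of a space of dimension greater than $M$. So, before any query, the component along $Wv$ has expected squared norm at most $1/M$. By telescoping, replacing $U$ by $\tilde U$ changes the final state by at most $T/\sqrt M=o(1)$ in root mean square.

*Moment vectors.* Regard the tester's state as an $L^2$ function of $(s,\theta)$. Let $V$ denote pointwise tensoring with $v$, and define $\tilde V$ in the same way with $\tilde p$ in place of $p$. Following [1], define an isometry $\iota:\mathcal F\to L^2(s,\theta)$ by
$$\iota|\mathbf n\rangle=e^{\mathrm i\mathbf n\cdot\theta}w_{\mathbf k}(s),\qquad w_{\mathbf k}\propto\prod_i\tilde p_i^{\,k_i/2},\qquad\|w_{\mathbf k}\|=1.$$
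We omit tensor factors of the identity. The symbol $\approx$ means that two operators differ by $o(1/T)$ in norm on vectors of degree at most $T$.

Under the density $w_{\mathbf k}^2$, the signs are independent, with means
$$\mu_i=\tanh(k_i\operatorname{artanh}\eta)\in[0,k_i\eta].$$
Thus $\tilde p_i$ has mean $q_i=(1+\eta\mu_i)/d$, and $\sqrt{\tilde p_i}\,w_{\mathbf k}=\sqrt{q_i}\,w_{\mathbf k+\mathbf e_i}$. This says that $\tilde V\iota=\iota C[\sqrt q]$.

Now consider $\tilde V^\dagger\iota-\iota C[\sqrt q]^\dagger$. It sends the vectors $|\mathbf n\rangle|i,j\rangle$ with $n_{ij}=0$ to functions of norm at most $M^{-1/2}$. These functions have distinct Fourier indices, each with one negative entry. It sends $|\mathbf n+\mathbf e_{ij}\rangle|i,j\rangle$ to
$$M^{-1/2}e^{\mathrm i\mathbf n\cdot\theta}\,\frac{\tilde p_i-q_i}{\sqrt{q_i}}\,w_{\mathbf k},\qquad\mathbf k=\mathbf k(\mathbf n).$$
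By independence, the functions $(\tilde p_i-q_i)w_{\mathbf k}/\sqrt{q_i}$ are orthogonal for different $i$, and each has norm at most $\eta/\sqrt d$. The operator therefore has norm at most $M^{-1/2}+\eta/\sqrt d=o(1/T)$.

Finally, $\tilde V=\sqrt{1+\eta\bar s}\,V$, and in degree at most $T$,
$$\|\eta\bar s\,w_{\mathbf k}\|\le\eta^2T/d+\eta/\sqrt d=o(1/T).$$
Multiplication by a function of $s$ preserves Fourier indices. Hence
$$V\iota\approx\iota C[\sqrt q],\qquad V^\dagger\iota\approx\iota C[\sqrt q]^\dagger.\tag{5}$$
The same calculation for the phases $\theta_{0j}$ gives $W\iota=\iota Y$ and $\|W^\dagger\iota-\iota Y^\dagger\|\le M^{-1/2}$.

*Linearization.* Put
$$Z(\mathbf k)=\sum_ik_i(k_i-1),\qquad Z_0=T(T/d)^{1/4}=o(T),\qquad\gamma=\max\{0,1-Z/Z_0\},$$
and regard $\gamma$ as a diagonal operator. Write $C_x=C_0+xC'$, and note that $x\kappa=\eta^2/(2\sqrt d)$. The number $\sqrt{q_i}-d^{-1/2}-x\kappa\mathbf 1_{k_i\ge1}$ is zero if $k_i=0$, is $O(\eta^4/\sqrt d)$ if $k_i=1$, and is $O(\eta^2k_i/\sqrt d)$ if $k_i\ge2$. When $Z<Z_0$ and the degree is at most $T$, the coefficient vectors of $C[\sqrt q]$ and $C_x$ therefore differ in Euclidean norm by
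$$O\big(\eta^4\sqrt{T/d}+\eta^2\sqrt{Z_0/d}+\eta^2T/d\big)=o(1/T).$$
Since $Z$ is monotone in $\mathbf k$, both $C[\sqrt q]\gamma\approx C_x\gamma$ and $C[\sqrt q]^\dagger\gamma\approx C_x^\dagger\gamma$ follow.

Next, $|\gamma(\mathbf k+\mathbf e_i)-\gamma(\mathbf k)|\le2k_i/Z_0$. This difference vanishes unless $Z<Z_0$, in which case $\sum_ik_i^2\le2T$. The coefficients of $C_x$ are $O(d^{-1/2})$, so its commutator with $\gamma$ has norm $O(\sqrt{T/d}/Z_0)=o(1/T)$.

For the contraction $J=\iota\gamma$, we have now shown
$$VJ\approx JC_x,\qquad V^\dagger J\approx JC_x^\dagger,\qquad WJ=JY,\qquad W^\dagger J\approx JY^\dagger.$$
Substitution in (3) gives $\|\tilde UJ-JO_x\|=o(1/T)$ on vectors of degree less than $T$, uniformly in $W_0$. Moreover, $J|\mathbf 0\rangle$ is the constant function $1$, and $J$ commutes with the tester's own gates.

Let $\Psi$ be the true final state, and include the average over $W_0$ in all norms. Telescoping gives $\|\Psi-J\Phi_T(x)\|=o(1)$. It follows that $\|P\Psi\|\le\|P\Phi_T(x)\|+o(1)$ for both $P=\Pi$ and $P=I-\Pi$. Since $\|\Psi\|=1$ and $\|\Phi_T(x)\|\le1+o(1)$, both inequalities are equalities up to $o(1)$. $\square$

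## 3 The sharp growth bound

**Lemma 2.** *Uniformly over testers, over $W_0$, and over $z$ in a bounded subset of $\mathbb C$,*
$$\|\Phi_T(z)\|^2\le\exp\big(\sigma_T|\operatorname{Im}z|+O(1/T)\big).$$
*For real $z$ in such a set, $\|\Phi_t(z)\|\le1+O(1/T)$ for all $t\le T$.*

*Proof.* Write $y=|\operatorname{Im}z|$. We first show that, for $0\le\ell=O(1/T)$ and $\varphi$ of degree less than $T$,
$$\|e^{\ell K}O_ze^{-\ell K}\varphi\|^2\le\big\langle\varphi,\big(1+2\sqrt{\ell^2+y^2\kappa^2K}+O(T^{-2})\big)\varphi\big\rangle.\tag{6}$$

*One query.* Decompose $\varphi$ orthogonally as
$$\varphi=\xi_0|\bot\rangle+(C_0\xi_1+w_1)+\big(Y(C_0\xi_2+w_2)+r\big),$$
where $w_1,w_2$ are orthogonal to the range of $C_0$, and $r$ is orthogonal to the range of $Y$. By (1) and (4), $\|C'\|=O(1/T)$ in the relevant degrees. Up to an error $O(T^{-2})\|\varphi\|$, the three components of $e^{\ell K}O_ze^{-\ell K}\varphi$ are
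$$\begin{aligned}
|\bot\rangle:&\quad e^{-\ell}(\xi_1+zC'^\dagger w_1),\\
\mathcal H:&\quad e^{\ell}(C_0\xi_0+zC'\xi_0)+e^{-\ell}(w_2-zC'\xi_2-zC_0C'^\dagger w_2),\\
\mathcal H':&\quad e^{\ell}Y(w_1-zC'\xi_1-zC_0C'^\dagger w_1)+r.
\end{aligned}$$
Expand their squared norms using (4), and subtract $\|\varphi\|^2$. Up to $O(T^{-2})\|\varphi\|^2$, the result is
$$\begin{aligned}
&-\|\xi_2\|^2-2\operatorname{Re}\big(z\langle w_2,C'\xi_2\rangle\big)\\
&+2\ell(\|w_1\|^2-\|\xi_1\|^2)-4\operatorname{Im}z\,\operatorname{Im}\langle C'\xi_1,w_1\rangle\\
&+2\ell(\|\xi_0\|^2-\|w_2\|^2)-4\operatorname{Im}z\,\operatorname{Im}\langle w_2,C'\xi_0\rangle.
\end{aligned}$$
Completing the square bounds the first line by $|z|^2\|C'\|^2\|w_2\|^2=O(T^{-2})\|\varphi\|^2$. This is where scrambling is used: deleting the hidden direction supplies the term $-\|\xi_2\|^2$.

In each remaining line, the degree-$k$ part of $\xi$ interacts only with the degree-$(k+1)$ part of $w$. If these parts have norms $a$ and $b$, their contribution is at most
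$$2\big(\ell|a^2-b^2|+2y\kappa\sqrt k\,ab\big)\le2\sqrt{\ell^2+y^2\kappa^2k}\,(a^2+b^2).$$
Both parts have degree at least $k$ as components of $\varphi$. The degree-zero parts of $w_1,w_2$ contribute at most $2\ell$ times their squared norms. Summing proves (6). The argument permits an arbitrary workspace, and (6) is trivial on the inactive branch of a controlled query.

*A decreasing weight.* If $y=0$, iterate (6) with $\ell=0$. Otherwise put
$$\rho=y\kappa\sqrt{T/2},\qquad\ell_t=\rho(1-t/T),\qquad\varphi_t=e^{\ell_tK}\Phi_t(z).$$
The arithmetic–geometric mean inequality gives
$$2\sqrt{\ell_t^2+y^2\kappa^2K}\le\rho+\ell_t^2/\rho+2\rho K/T.$$
Apply (6) with $\ell=\ell_t$ to the vector $e^{-\rho K/T}\varphi_{t-1}$. After using $1+a\le e^a$, the terms containing $K$ cancel, leaving
$$\|\varphi_t\|^2\le\exp\big(\rho+\ell_t^2/\rho+O(T^{-2})\big)\|\varphi_{t-1}\|^2.$$
Now $\|\varphi_0\|=1$, $\varphi_T=\Phi_T(z)$, and
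$$\sum_{t=1}^T(\rho+\ell_t^2/\rho)\le\tfrac43\rho T=\sigma_Ty.\qquad\square$$

## 4 Sampling while estimating

For a nonempty set $S\subseteq[d]$, define its normalized excess mass $x(S)$ by
$$p(S)=\frac{|S|}d\big(1+4\varepsilon^2x(S)\big),$$
and put $x(\emptyset)=\infty$. We call $\operatorname{diag}(1,e^{\mathrm ihx})$ the phase gate of duration $h$ and frequency $x$. All estimates in this section are uniform over the oracle.

**Lemma 3.** *Fix a rational $u\in(0,1)$ and $\nu>0$. There is a constant $\varrho\ge(1-\nu)\sqrt{1-u^2}$ with the following property. Given a set $S$ with $|S|=\Theta(T)$ and $x(S)=O(1)$, there is a procedure making $q=o(T)$ queries that does both of the following.*

*(i) It applies to a given qubit the phase gate of duration $2\varrho\kappa\sqrt{|S|}\,q$ and frequency $x(S)$, leaving its other registers in a state independent of that qubit. The error is $o(q/T)$ in norm.*

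*(ii) With probability $1-o(1)$, it returns $(1-o(1))uq$ independent samples from $p$ conditioned on the complement of $S$.*

*Proof.* Define angles by $\sin^2a=p(S)$ and $\sin^2a_0=|S|/d$. The algorithm knows $a_0$. By (1),
$$a_0\to0,\qquad1/a_0=\Theta(T\varepsilon^2),\qquad a/a_0\to1,\qquad a-a_0=(1+o(1))\kappa\sqrt{|S|}\,x(S)=O(1/T).\tag{7}$$
Write $U|0\rangle=\cos a\,e_0+\sin a\,e_1$, where the unit vectors $e_1$ and $e_0$ have labels inside and outside $S$, respectively. Put $\phi=U^\dagger(-\sin a\,e_0+\cos a\,e_1)$, which is orthogonal to $|0\rangle$.

*Symmetric states.* Let $|f,k\rangle_{\rm in}$ be the normalized symmetrization of $\phi^{\otimes k}\otimes|0\rangle^{\otimes(f-k)}$. Define $|f,k\rangle_{\rm out}$ likewise from $e_1^{\otimes k}\otimes e_0^{\otimes(f-k)}$. In these bases, $U^{\otimes f}$ has the real matrix $e^{aX_f}$, where
$$X_f|k\rangle=\sqrt{(k+1)(f-k)}\,|k+1\rangle-\sqrt{k(f-k+1)}\,|k-1\rangle.$$
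For $k\le g<f$, the following maps can be applied coherently in $k$ without queries:
$$|g,k\rangle_{\rm in}|0\rangle^{\otimes(f-g)}\mapsto|f,k\rangle_{\rm in},\qquad|f,k\rangle_{\rm out}\mapsto|g,k\rangle_{\rm out}\,e_0^{\otimes(f-g)}.\tag{8}$$
To do so, flag the registers that are nonzero (for the first map) or have a label in $S$ (for the second). Sort the flagged registers to the front. The flag qubits then hold the uniform superposition of strings of weight $k$, which is a known state. Replace it by the corresponding superposition on the new number of positions, reverse the sorting, and erase the flags.

*One cycle.* Choose integers $f>g$ with $(f-g)/(f+g)=u$. A cycle acts on the span of the states $|g,k\rangle_{\rm in}$ in three steps.

1. Expand to $f$ registers by (8), and apply $U^{\otimes f}$.
2. If $k>g$, stop with an overflow. Otherwise use (8) to release $f-g$ copies of $e_0$.
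3. Apply the sign $(-1)^k$, then $(U^\dagger)^{\otimes g}$, and then $(-1)^k$ again.

Let $P:\mathbb C^{f+1}\to\mathbb C^{g+1}$ be the coordinate projection. The part of the cycle without overflow has the matrix
$$A(a)=e^{aX_g}Pe^{aX_f}P^\dagger=I+a\Lambda+O(a^2),\qquad\Lambda=X_g+PX_fP^\dagger.$$
The overflow part $L(a)$ satisfies $L(a)=O(a)$ and $L'(a)=O(1)$.

The matrix $\Lambda$ is real, antisymmetric, and tridiagonal. Its subdiagonal entries are $\sqrt{k+1}(\sqrt{f-k}+\sqrt{g-k})$. As $g\to\infty$ with $u$ fixed, these equal $(1+o(1))\sqrt{fg}$ for $k$ within $\sqrt g$ of $fg/(f+g)$. Testing on the vector with entries $\mathrm i^{-k}$ in this window gives
$$\lambda:=\|\Lambda\|\ge(2-o(1))\sqrt{fg}=(1-o(1))(f+g)\sqrt{1-u^2}.$$
Fix $f,g$ large enough that $\varrho=\lambda/(f+g)$ is at least $(1-\nu)\sqrt{1-u^2}$. Choose a unit vector $\mathbf c$ with $\Lambda\mathbf c=\mathrm i\lambda\mathbf c$.

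*The procedure.* Placing $n'=\lfloor\pi/(4a_0)\rfloor$ Grover iterations for $S$ between $U$ and $U^\dagger$ maps $|0\rangle$ to
$$\cos(2n'a)|0\rangle+\sin(2n'a)\phi=\phi+o(1).$$
Prepare $g$ flag qubits in the symmetric state with coefficients $\mathbf c$ if the given qubit is $1$, and with coefficients $\bar{\mathbf c}$ if it is $0$. Apply the preceding map to each flagged register. Flip each flag whose register is now nonzero, and stop with a failure if any flag remains set. Otherwise run up to $n$ cycles, where
$$n=\big\lceil a_0^{-1}\min\{a_0^{-1/2},\varepsilon^{-1}\}\big\rceil.$$
By (7), $na_0\to\infty$, $na_0^2\to0$, and $n=o(T)$. The query count is $q=(1+o(1))n(f+g)$.

The possible outcomes are a failed preparation with its pattern of flags and nonzero registers, an overflow with its time and count $k$, and a completed run with its final count $k$. They label orthonormal states that the algorithm can tell apart. The map from the initial coefficients to the outcome amplitudes is a real isometry depending on the oracle only through $a$. Thus, if $\mathbf c$ produces the amplitude vector $\mathbf y(a)$, then $\bar{\mathbf c}$ produces $\overline{\mathbf y(a)}$.

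*The derivative.* Successful preparation leaves $\tilde{\mathbf c}=\mathbf c+o(1)$. Since $A$ is a contraction, for all $t\le n$,
$$A^t\tilde{\mathbf c}=e^{\mathrm i\lambda at}\mathbf c+O(na^2)+o(1)=e^{\mathrm i\lambda at}\mathbf c+o(1).$$
The failure and overflow coordinates of $\mathbf y$ have total norm $o(1)+O(a\sqrt n)=o(1)$. Measuring the released copies of $e_0$ proves (ii).

Now differentiate $\mathbf y$ in $a$ by the product rule. The preparation contributes $O(1/a_0)=o(n)$. Differentiating the factors $L$ gives $n$ bounded vectors in orthogonal overflow blocks, which contribute $O(\sqrt n)$. Differentiating the $t$-th factor $A$ replaces $A^t\tilde{\mathbf c}$ by
$$A'A^{t-1}\tilde{\mathbf c}=\mathrm i\lambda A^t\tilde{\mathbf c}+o(1).$$
The remaining cycles form an isometry that takes $A^t\tilde{\mathbf c}$ to $\mathbf y+o(1)$. Hence $\mathbf y'=\mathrm in\lambda\mathbf y+o(n)$, uniformly between $a_0$ and the true angle. Integration gives
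$$\mathbf y(a)=e^{\mathrm in\lambda(a-a_0)}\mathbf y(a_0)+o(n/T).$$

The vector $\mathbf y(a_0)$ is known. Finish with the diagonal unitary, controlled by the outcome and the given qubit, that replaces the entries of $\mathbf y(a_0)$ and $\overline{\mathbf y(a_0)}$ by their absolute values. Up to an error $o(n/T)$, the two branches now differ only by the phase $2n\lambda(a-a_0)$. By (7), this proves (i). $\square$

We next show that sampled sets have the right excess mass. Let $S(t)$ be the set of labels seen by time $t$ in a unit-rate Poisson stream of samples from $p$. Write $\chi^2=d\sum_ip_i^2-1$.

**Lemma 4.** *Let $t=\Theta(T)$ and $d_{\rm TV}(p,u_d)>\varepsilon$. With probability $1-o(1)$, we have $x(S(t))\ge1-o(1)$. If also $\max_ip_i\le B/d$ with $B=o(T\varepsilon^2)$, then $x(S(t))=(1+o(1))\chi^2/(4\varepsilon^2)$ with probability $1-o(1)$.*

*Proof.* Take $B=4$ for the first claim, and assume $B\ge4$ for the second. By (1), $Bt/d\to0$. Put $\xi_i=dp_i-1$, and call $i$ heavy if $dp_i>B$ and light otherwise. Labels belong to $S(t)$ independently, with probabilities $\pi_i=1-e^{-tp_i}$. Let $\bar\pi=1-e^{-t/d}$.

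Set $\hat\xi_i=\xi_i$ for light labels and $\hat\xi_i=2\bar\pi\xi_i/\pi_i\le\xi_i$ for heavy labels. Define
$$\Sigma=\sum_{i\in S(t)}\hat\xi_i,\qquad H=\frac1d\Big(\sum_{\rm light}\xi_i^2+\sum_{\rm heavy}\xi_i\Big).$$
Each summand in $H$ is at least $4\varepsilon|\xi_i|-4\varepsilon^2$, and the average of $|\xi_i|$ exceeds $2\varepsilon$. Hence $H\ge4\varepsilon^2$. Using $\sum_i\xi_i=0$ and the mean value theorem,
$$\mathbb E\Sigma=\sum_{\rm light}\xi_i(\pi_i-\bar\pi)+\bar\pi\sum_{\rm heavy}\xi_i=(1+o(1))tH.$$
A light label contributes at most $Bt\xi_i^2/d$ to the variance. A heavy label contributes $4\bar\pi^2\xi_i^2/(e^{tp_i}-1)\le4t\xi_i/d$. Thus $\operatorname{Var}\Sigma\le BtH=o((tH)^2)$, and $\Sigma=(1+o(1))tH$ with probability $1-o(1)$.

The first claim follows from $4\varepsilon^2|S(t)|\,x(S(t))\ge\Sigma$, because $|S(t)|\le(1+o(1))t$ with probability $1-o(1)$. If no label is heavy, the inequality for $\Sigma$ is an equality, $H=\chi^2$, and $|S(t)|$ has mean $(1+o(1))t$ and variance at most $t$. This gives the second claim. $\square$

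Let $w_1,\dots,w_{m-1}$ be positive weights summing to one. A *staged circuit of duration $\sigma$* is a fixed finite quantum circuit whose only unspecified gates are phase gates, arranged in $m-1$ consecutive groups. The gates in group $r$ have frequency $x_r$ and total duration at most $w_r\sigma$. Its acceptance probability $F(x_1,\dots,x_{m-1})$ is a continuous function.

**Lemma 5.** *For each $\nu>0$ there are $m$ and weights $w_r$ with the following property. For all $\sigma,\zeta>0$ there is $R\ge2$ such that every staged circuit of duration $\sigma$ yields a tester with at most $(1+\nu)c(\sigma)N$ queries for large $d$. This tester accepts $u_d$ with probability at least $F(0,\dots,0)-\zeta-o(1)$. It accepts any $p$ with probability at most*
$$\mathbb E\big[F(x_1,\dots,x_{m-1})\,\mathbf 1\{\max_r|x_r|\le R\}\big]+\zeta+o(1),$$
*where $x_r=x(S(t_r))$ for deterministic times $t_r=\Theta(N)$.*

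*Proof.* Let $T=\lfloor(1+\nu/2)c(\sigma)N\rfloor$. For a large $m$ and a small $\nu_1>0$, put
$$u_r=1-\frac rm,\qquad b_r=\frac1m\sum_{0\le j<r}u_j,\qquad t_r=(1-\nu_1)b_rT,\qquad\omega_r=\frac1m\sqrt{b_r(1-u_r^2)}.$$
As $m\to\infty$,
$$\sum_{r=1}^{m-1}\omega_r\longrightarrow\int_0^1\sqrt{(s-s^2/2)(2s-s^2)}\,ds=\frac{\sqrt2}3.\tag{9}$$
Take $w_r$ proportional to $\omega_r$.

The tester has stages $r=0,\dots,m-1$ and holds a set $S_r$ during stage $r$, starting with $S_0=\emptyset$. Stage $0$ draws $\lfloor T/m\rfloor$ ordinary samples.

*Checks.* Each later stage first rejects if $|S_r|<(1-\nu_1)t_r$. It then estimates the angle $\arcsin\sqrt{p(S_r)}$ to within $\Delta=R\kappa\sqrt{|S_r|}/3$, with failure probability $\zeta/m$. Amplitude estimation [5] and a median do this with $O(\Delta^{-1}\log(m/\zeta))$ queries. The tester rejects if the estimate is farther than $\Delta$ from $\arcsin\sqrt{|S_r|/d}$. By (7) and monotonicity, a correct estimate passes when $x(S_r)=0$ and fails when $|x(S_r)|>R$. The checks cost $O(T/R)$ queries in all. Choose $R$ so that this is at most $\nu c(\sigma)N/2$.

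*Phase gates.* After its checks, stage $r$ repeats the procedure of Lemma 3, with parameters $u_r$ and $\nu_1$, as often as $T/m$ queries allow. If $|x(S_r)|\le R$, these runs supply phase gates with total error $o(1)$ and total duration at least
$$(2-o(1))(1-\nu_1)^2\kappa T^{3/2}\omega_r.$$
Since $\sigma_T\to(1+\nu/2)^{3/2}\sigma$, (9) shows that this exceeds $w_r\sigma$ by a positive constant, for suitable $m$ and $\nu_1$ depending only on $\nu$. Each run has duration $o(1)$. Consecutive runs therefore implement the gates of group $r$ with error $o(1)$. Unused runs act on a spare qubit. After the last stage, the tester returns the circuit's answer.

*Updating the set.* By Markov's inequality, stage $r$ supplies $(1-o(1))u_rT/m$ samples conditioned to lie outside $S_r$, with probability $1-o(1)$. Draw a Poisson number with mean $(t_{r+1}-t_r)(1-|S_r|/d)$, and add that many of these samples to $S_r$ to form $S_{r+1}$. Reject if the supply is insufficient, which has probability $o(1)$.

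The exact transition from $S(t_r)$ to $S(t_{r+1})$ would use the mean $(t_{r+1}-t_r)(1-p(S_r))$. The two means agree for $r=0$. When $|x(S_r)|\le R$, they differ by $O(T^2\varepsilon^2/d)=o(1)$, so the Poisson laws are $o(1)$ apart in total variation. Thus the sets and the circuit follow the ideal process, with total error $o(1)$, until the first index with $|x_r|>R$. At that index the check rejects except with probability $\zeta/m$. Under $u_d$, every $x_r$ is zero and all checks pass with probability at least $1-\zeta-o(1)$. $\square$

For comparison, suppose a schedule samples for a fraction $s$ of its queries and only then estimates. In place of (9) it obtains $\sqrt s(1-s)\le2/(3\sqrt3)$. It therefore needs at least $(3/2)^{1/3}$ times as many queries for the same duration.

## 5 Completing the two bounds

Two facts about the class $\mathcal E_\sigma$ remain. The first combines Levitan's periodization [2] with generalized quantum signal processing [16]. Write $K_h(x)=\big(\sin(hx/2)/(hx/2)\big)^2$, which belongs to $\mathcal E_h$.

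**Lemma 6.** *Let $G\in\mathcal E_\sigma$ and $h>0$. There is a one-qubit circuit with at most $\sigma/h+1$ phase gates, each of duration $h$ and frequency $x$, whose acceptance probability $G_h(x)$ satisfies $|G_h(x)-G(x)|\le1-K_h(x)$ for all real $x$.*

*Proof.* Set $G_h(x)=\sum_{j\in\mathbb Z}(GK_h)(x+2\pi j/h)$. The corresponding translates of $K_h$ sum to one. This gives the error bound and $0\le G_h\le1$. The function $GK_h$ is integrable and has type at most $\sigma+h$. By the Paley–Wiener theorem, $G_h$ is therefore a trigonometric polynomial in $hx$ of degree $n\le\sigma/h+1$.

Apply the Fejér–Riesz theorem to $G_h$ and $1-G_h$. It gives a $\mathbb C^2$-valued polynomial in $e^{\mathrm ihx}$, of degree at most $n$ and unit norm, whose first coordinate has squared modulus $G_h$. If $n\ge1$, its coefficients of degrees $0$ and $n$ are orthogonal. A constant unitary makes them multiples of $|0\rangle$ and $|1\rangle$, and an inverse phase gate then lowers the degree. Induction gives the circuit. $\square$

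**Lemma 7.** *(i) For each $\nu\in(0,1)$ and all large $k$, some $G\in\mathcal E_{2k(1+\nu)}$ has $G(0)=1$ and $G\le e^4k^2e^{-\pi k}$ on $[1,\infty)$.*

*(ii) As $\beta\to0$, uniformly for $\alpha\le1/2$,*
$$\sigma(\alpha,\beta)\ge\tfrac2\pi\ln(1/\beta)-O\big(\sqrt{\ln(1/\beta)}\big).$$

*(iii) We have $\sigma(\alpha,\beta)\ge\arcsin(1-2\alpha)+\arcsin(1-2\beta)$.*

*Proof.* (i) Let $A$ be the entire power-series solution of the Coulomb-type equation
$$(rA')'+k^2(1+r)A=0,\qquad A(0)=1.$$
For $|r|\ge1$, the vector $(kA,A')$ satisfies a linear system whose matrix has norm $k+O_k(1/|r|)$. Gronwall's inequality along rays shows that $A$ has type at most $k$.

On the real line, consider Sonin's function
$$E=A^2+\frac{rA'^2}{k^2(1+r)},\qquad E'=-\frac{(2r+1)A'^2}{k^2(1+r)^2}.$$
We have $E\ge A^2$ for $r\ge0$ and for $r<-1$. Monotonicity of $E$ gives $|A|\le1$ on $[0,\infty)$. It also gives $|A(r)|\le|A(r_*)|$ for $r\le r_*$, whenever $r_*<-1$ is a critical point of $A$. For large $k$, Sturm comparison gives two zeros of $A$ in $[-1-\nu,-1-\nu/2]$, and hence a critical point there. So $|A|$ attains its maximum over $\mathbb R$ at some $r_0\in[-1-\nu,0]$.

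To bound this maximum from below, let $w(s)=s\frac{d}{ds}\ln A(-s)$ for $0<s<1$. The equation shows that $A(-s)$ is positive and increasing there, and that
$$w'=k^2(1-s)-w^2/s.$$
We claim that $w\ge\underline w:=k\sqrt{s(1-s)}-\frac12$. This holds strictly near zero. At a point of equality, $w\ge0$ forces $k\sqrt{s(1-s)}\ge\frac12$, and so
$$w'=k\sqrt{\frac{1-s}s}-\frac1{4s}\ge\frac k2\sqrt{\frac{1-s}s}>\frac{k(1-2s)}{2\sqrt{s(1-s)}}=\underline w'.$$
There can therefore be no first point of equality. Consequently,
$$\ln A(-1)\ge\int_{k^{-2}}^1\Big(k\sqrt{\frac{1-s}s}-\frac1{2s}\Big)ds\ge\frac{\pi k}2-2-\ln k.$$
Take $G(x)=A(|r_0|(x-1))^2/A(r_0)^2$.

(ii) Let $G\in\mathcal E_\sigma$ satisfy the constraints, and put $L=\ln(1/\beta)$. On the strip $|\operatorname{Re}\tau|\le\pi/2$, set $z=(1+\sin\tau)/2$. Then $|\operatorname{Im}z|\le\frac12\operatorname{Re}\cos\tau$. The right edge maps into $[1,\infty)$ and the left edge into $(-\infty,0]$. The subharmonic function
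$$\ln|G(z)|-\frac\sigma2\operatorname{Re}\cos\tau+L\Big(\frac12+\frac{\operatorname{Re}\tau}\pi\Big)$$
is thus bounded above and is nonpositive on both edges. By the Phragmén–Lindelöf principle, it is nonpositive throughout. For $0<x<1$, this gives
$$\ln G(x)\le\sigma\sqrt{x(1-x)}-\frac{2L}\pi\arcsin\sqrt x\le\sqrt x\,\Big(\sigma-\frac{2L}\pi\Big).$$
Bernstein's inequality gives $|G'|\le\sigma/2$, so $G(x)\ge1/4$ at $x=1/(2\sigma+2)$. Hence $\sigma\ge2L/\pi-\sqrt{2\sigma+2}\,\ln4$, which proves (ii).

(iii) A real entire function $f$ of type at most $\sigma$ with $|f|\le1$ on $\mathbb R$ satisfies $f'^2+\sigma^2f^2\le\sigma^2$ there [4, Chapter 11]. Thus $\arcsin(2G-1)$ is $\sigma$-Lipschitz. Compare its values at $0$ and $1$. $\square$

*Proof of Theorem 1.* By Lemma 7, $0<\sigma(\alpha,\beta)<\infty$.

*Lower bounds.* Suppose that $\liminf Q_2/N<c(\sigma(\alpha,\beta))$. After padding, there are testers along a subsequence with $\sigma_T\to\sigma$, for some $0<\sigma<\sigma(\alpha,\beta)$. Lemma 2 gives
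$$|G_d(z)|\le(1+o(1))e^{\sigma|\operatorname{Im}z|}$$
uniformly on compact sets, and $G_d\ge0$ on $\mathbb R$. By Montel's theorem, a further subsequence converges to some $G\in\mathcal E_\sigma$. Lemma 1 and (2) give $G(0)\ge1-\alpha$ and $G(x)\le\beta$ for all $x>1$. Continuity extends the latter bound to $x=1$, contradicting the definition of $\sigma(\alpha,\beta)$.

Since $Q\ge Q_B\ge Q_2$, this proves the lower bounds in (b) and (c). The lower bound in (a) follows from Lemma 7(ii), because $c(2L/\pi)=(9/(8\pi^2))^{1/3}L^{2/3}$.

For the upper bounds, fix a small $\nu>0$ and take $m$ and $w_r$ from Lemma 5. In each case we choose $\sigma$ and $\zeta$ first, then obtain $R$, and finally choose the circuit.

*Upper bound in (a).* By Lemma 7(i), we may fix $k\ge1/\nu$ and $G\in\mathcal E_s$, with $s=2k(1+\nu)$, such that $G(0)=1$ and $G\le\frac12e^{-(1-\nu)\pi k}$ on $[1,\infty)$. Set
$$\zeta=\frac\delta4,\qquad\sigma=(s+1)\Big(m+\frac{\ln(2/\delta)}{(1-\nu)\pi k}\Big).$$
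For small $h$, Lemma 6 gives a test of total duration at most $s+1$. It always accepts at frequency zero, and it accepts with probability at most $e^{-(1-\nu)\pi k}$ on a neighborhood of $[1,R]$.

Run $\lfloor w_r\sigma/(s+1)\rfloor$ independent copies in group $r$, and accept if all copies accept. There are at least $\sigma/(s+1)-m$ copies. By Lemmas 4 and 5, both errors are at most $3\delta/4+o(1)$. Finally,
$$\sigma=\big(\tfrac2\pi+O(\nu)\big)\ln(1/\delta)+O_\nu(1).$$
Let $d\to\infty$, then $\delta\to0$, and then $\nu\to0$.

*Upper bound in (b).* Choose a function $G_0$ satisfying the constraints, with type at most $\sigma(\alpha,\beta)+\nu$. For small $\zeta_0>0$, the function
$$G=\zeta_0+(1-\zeta_0)G_0K_\nu$$
belongs to $\mathcal E_{\sigma(\alpha,\beta)+2\nu}$ and satisfies both constraints with a margin $3\zeta$, for some $\zeta>0$. Put $\sigma=\sigma(\alpha,\beta)+3\nu$.

Take $h$ so small that $|G_h-G|\le\zeta$ on $[0,R+1]$ and $(m+1)h\le\nu$. The groups can hold at least $\sigma/h-m$ gates of duration $h$, so the circuit of Lemma 6 is a staged circuit of duration $\sigma$. For an allowed alternative, Lemma 4 gives $x_r=(1+o(1))x$ for every $r$ with probability $1-o(1)$, where $x=\chi^2/(4\varepsilon^2)\ge1$. On this event, if $\max_r|x_r|\le R$, then $F(x_1,\dots,x_{m-1})=G_h(x)+o(1)$. Lemma 5 now gives errors at most $\alpha$ and $\beta$ for large $d$. Let $\nu\to0$.

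*Upper bound in (c).* Take $\sigma>2\operatorname{arcosh}\beta^{-1/2}$ and $0<\zeta<\min\{\alpha,\beta-\cosh^{-2}(\sigma/2)\}$. We use Dolph's weights [10]. Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n>\sigma R/\pi$, and put $\rho=1/\cos(\sigma/2n)$. Differentiation and multiplication by $y$ preserve nonnegativity of Chebyshev coefficients, and
$$\mathcal T_n(\rho y)=\sum_j\frac{(\rho-1)^j}{j!}\,y^j\,\mathcal T_n^{(j)}(y).$$
Hence there is a probability vector $\mu$ with
$$\frac{\mathcal T_n(\rho\cos(\omega/2))}{\mathcal T_n(\rho)}=\sum_{k=0}^n\mu_ke^{\mathrm i(k-n/2)\omega}.$$

Prepare $\sum_k\sqrt{\mu_k}|k\rangle$. In group $r$, apply $n$ gates of duration $w_r\sigma/n$ to an ancilla that is coherently set to $|1\rangle$ for exactly $k$ of them and then reset. Accept on projecting back onto the initial state. With $\bar x=\sum_rw_rx_r$, the acceptance probability is
$$F=\frac{\mathcal T_n(\rho\cos(\sigma\bar x/2n))^2}{\mathcal T_n(\rho)^2}.$$
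It equals $1$ at $\bar x=0$ and is at most $\mathcal T_n(\rho)^{-2}$ for $1\le\bar x\le R$. Since $\mathcal T_n(\rho)\to\cosh(\sigma/2)$ as $n\to\infty$, Lemmas 4 and 5 give the required errors for a large fixed $n$. Let $\nu\to0$ and let $\sigma$ decrease to $2\operatorname{arcosh}\beta^{-1/2}$.

The numerical bounds follow from Lemma 7(iii), since $c(2\arcsin0.98)>1.28$ and $c(2\operatorname{arcosh}10)<2.17$. $\square$
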